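# Convergence of the Double-Loop Glauber Dynamics for Gaussian Boson Sampling on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Boson Sampling (GBS) on a graph weights each vertex set by the square of its number of perfect matchings. Zhang et al. introduced a double-loop Glauber dynamics for this distribution, proved rapid mixing on nearly complete graphs, and found a sparse graph with an exponentially deep trap. We ask when such traps actually obstruct sampling. On every $n$-vertex graph, the distance to equilibrium after $t$ steps from a warm start is at most $\mathrm{poly}(n)/t$, and the exponent of $t$ is optimal. Raising the fugacity slowly therefore makes the dynamics a polynomial-time sampler on all graphs. Without annealing, a run from the empty matching can be trapped for time $\exp(n^{\Omega(1)})$. For worst-case starts, minimum degree $(1/2+\gamma)n$ gives polynomial mixing for every $\gamma>0$, while minimum degree $n/2$ allows exponential mixing. Finally, we give a polynomial-time classical sampler, on every graph, for GBS post-selected on any prescribed subgraph size.

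## I. Introduction

Gaussian Boson Sampling (GBS) is one of the main experimental routes to quantum computational advantage [1, 2]. When a graph is encoded in the device, a collision-free outcome is a vertex set, weighted by the squared number of perfect matchings of its induced subgraph [3]. This bias has been proposed as a tool for the densest $k$-subgraph and max-Hafnian problems [4, 5].

Classical algorithms for this setting have advanced quickly. Oh et al. [6] sampled the analogous distribution with the first power of the Hafnian. Zhang et al. [7] reached the second power with a *double-loop Glauber dynamics* on matchings, which deletes an edge only if it reappears in a fresh random perfect matching of the covered vertices. They proved polynomial mixing when every vertex has $O(1)$ non-neighbors, and in the bipartite analogue, for fugacities bounded below by a constant. Anand et al. [8] then obtained a sampler for all graphs from a different process, the Jerrum–Sinclair chain [9] on $G\,\square\,K_2$. More recently, perfect matchings of general graphs were shown to admit a fully polynomial randomized approximation scheme (FPRAS) [10, 11].

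The last result makes the inner loop of the double-loop dynamics efficient on every graph, but it does not help the outer loop. Zhang et al. found a cubic graph with a matching whose edges are all exponentially unlikely to be deleted. In this work, we ask when such traps matter. Can they separate sets of noticeable probability? Can the dynamics fall into one by itself? How dense must a graph be to have none?

We answer all three questions. A trap that lasts for time $t$ has stationary probability at most $\mathrm{poly}(n)/t$, and an annealed run avoids traps on every graph. A run at fixed fugacity from the empty matching can nevertheless be trapped with probability tending to one. Worst-case mixing has its minimum-degree threshold at $n/2$. We also prove rapid mixing on dense Erdős–Rényi graphs, a case raised in [7].

The applications in [4, 5, 7] need subgraphs of a *prescribed size*, whereas the guarantees in [7, 8] concern the unconditioned distribution. We show that a suitable fugacity makes any feasible size appear with probability $\Omega(n^{-4})$. To our knowledge, this gives the first polynomial-time sampler for the post-selected distribution on all graphs.

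Several of our tools come from earlier work. The canonical paths are those of [9], and the representation by $G\,\square\,K_2$ and its Cauchy–Schwarz bound are from [8]. Flows measured by energy have been used for the permanent [12]. Weak Poincaré inequalities [13] were combined with annealing in [14]. For dense graphs we borrow the idea of absorption [15] and the comparison of local chains with the Jerrum–Sinclair chain [16]. Minimum-degree thresholds for switch chains, which have different states and moves, are studied in [17, 18]. The main new steps are a cancellation specific to the squared Hafnian and a lemma that locates deletable edges in an arbitrary maximal matching of a dense graph.

Section II A fixes notation. Sections II B and II C treat arbitrary graphs, Section II D treats dense graphs, and Section II E treats post-selection. Complete proofs are in the Supplementary Information.

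## II. Results

### A. GBS on graphs and the double-loop Glauber dynamics

Let $G=(V,E)$ have $n$ vertices and $m\ge1$ edges. Let $\operatorname{Haf}(S)$ be the number of perfect matchings of $G[S]$, with $\operatorname{Haf}(\varnothing)=1$. As in [7], the GBS distribution at fugacity $\lambda>0$ is
$$\mu(S)=\lambda^{|S|}\operatorname{Haf}^2(S)/Z .$$
We write $\phi=\sqrt\mu$, $\bar\lambda=\max\{1,\lambda\}$ and $\Lambda=\max\{\lambda,1/\lambda\}$. Symmetric difference is denoted by $\oplus$. For a matching $X$, let $V(X)$ be its vertex set and $X(v)$ the partner of $v$.

A *pair* $(X,Y)$ consists of two matchings with $V(X)=V(Y)$. The weights $\lambda^{|X|+|Y|}/Z$ form a probability distribution on pairs. Its first marginal is
$$\pi(X)=\frac{\lambda^{|X|}}{\sqrt Z}\,\phi(V(X)),\qquad\text{and}\qquad\sum_{X:V(X)=S}\frac{\lambda^{|X|}}{\sqrt Z}=\phi(S).\tag{1}$$
Thus $V(X)$ has law $\mu$ when $X$ has law $\pi$.

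> **Algorithm 1: One step of the double-loop Glauber dynamics [7].**
> 1. From the matching $X$, choose $e\in E$ uniformly.
> 2. If both ends of $e$ are uncovered, add $e$ with probability $\lambda^2/(1+\lambda^2)$.
> 3. If instead $e\in X$, draw a uniform perfect matching $Y$ of $G[V(X)]$. If $e\in Y$, delete $e$ with probability $1/(1+\lambda^2)$.

The transition matrix $P$ is reversible with respect to $\pi$. Its Dirichlet form is
$$\mathcal E(f)=\frac{\lambda^2}{m(1+\lambda^2)}\sum_{X,e}\pi(X)\,\bigl(f(X+e)-f(X)\bigr)^2,\tag{2}$$
where $e$ ranges over the edges that can be added to $X$. For a fixed $e$, the update splits into chains on at most two states whose flip probabilities sum to at most one. Hence $P$ is positive semidefinite.

### B. Warm starts on arbitrary graphs

A distribution $\nu$ on matchings is *$B$-warm* if $\nu\le B\pi$ pointwise.

**Theorem 1.** *Let $K=512\,\bar\lambda^6m^2n^6$. For every graph, every $\lambda>0$ and every function $f$ on matchings,*
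$$\bigl(\mathbb E_\pi|f-\mathbb E_\pi f|\bigr)^2\le K\,\mathcal E(f).\tag{3}$$
*Consequently, every $B$-warm $\nu$ satisfies $\|\nu P^t-\pi\|_{\rm TV}\le BK/(2t)$ for all $t\ge1$.*

Applied to an indicator function, (3) says that a set of probability $p\le1/2$ has stationary escape rate at least $p/K$. The resulting power law cannot be improved.

**Proposition 1.** *Fix $\lambda,\xi>0$. There are arbitrarily large graphs of bounded degree, $2$-warm starts $\nu$, and times $t=2^{\Theta(n)}$ with $\|\nu P^t-\pi\|_{\rm TV}\ge t^{-1-\xi}$.*

As observed in [7], every system of canonical paths can have exponential maximum congestion. We instead bound the sum of $(\text{flow})^2/\text{capacity}$. A matching with vertex set $S$ has capacity proportional to $\operatorname{Haf}(S)$, and there are exactly $\operatorname{Haf}(S)$ such matchings. These two factors cancel. The details are in Supplementary Notes 1 and 2.

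### C. Annealing and the empty start

Warm starts can be produced by the dynamics itself.

> **Algorithm 2: Annealed double-loop Glauber dynamics.**
> 1. Set $X=\varnothing$ and $\lambda_0=\min\{\lambda,1/(2m)\}$.
> 2. Set $\lambda_i=\min\{\lambda,(1+1/n)\lambda_{i-1}\}$, and let $r$ be the first index with $\lambda_r=\lambda$.
> 3. For $i=0,\dots,r$, perform $\lceil3K(r+1)/\epsilon\rceil$ steps of Algorithm 1 at fugacity $\lambda_i$.
> 4. Output $V(X)$.

**Theorem 2.** *On every graph, the output of Algorithm 2 is within total variation distance $\epsilon$ of $\mu$. This remains true with a truncated Jerrum–Sinclair chain as the inner loop, and the total time is then $\mathrm{poly}(n,\bar\lambda,1/\epsilon)$.*

In particular, the non-bipartite inner loop, listed as an obstacle in [7], needs nothing beyond [9]. The annealing, however, cannot be omitted.

**Theorem 3.** *Fix $\lambda>0$. There are $c>0$ and arbitrarily large graphs on which Algorithm 1, started from $X_0=\varnothing$, satisfies*
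$$\|\mathrm{Law}(V(X_t))-\mu\|_{\rm TV}=1-o(1)\qquad\text{for all }\ n^3\le t\le\exp(cn^{1/11}).$$

The graph is a ring of gadgets joined by links that fill quickly. Once the last link is filled, an exponentially larger family of perfect matchings becomes available to the inner loop. None of them uses a link, so the links can no longer be deleted. The proof is in Supplementary Note 3.

### D. Worst-case mixing on dense graphs

Let $t_{\rm mix}(\epsilon)$ be the mixing time from the worst initial matching.

**Theorem 4.**

*(a) For every $\gamma>0$ there is $C$ such that every graph of minimum degree at least $(1/2+\gamma)n$ has $t_{\rm mix}(\epsilon)\le(n\Lambda)^C\ln(2/\epsilon)$ for all $\lambda>0$.*

*(b) For all large $n$ divisible by $8$, some graph of minimum degree $n/2$ has $t_{\rm mix}(1/4)\ge2^{n/8-2}$ for all $\lambda>0$.*

Part (a) includes fugacities that are inverse polynomial in $n$, which is the range in which a dense graph can be encoded in a GBS device.

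**Theorem 5.** *If $p\ge8\sqrt{(\ln n)/n}$, then with probability $1-o(1)$ the random graph $G(n,p)$ satisfies the bound of Theorem 4(a), with an absolute constant $C$.*

A dense graph may contain the trap of [7] as an induced subgraph, so the Hafnians of its induced subgraphs cannot be compared with those of complete graphs. We show instead that, from any matching, boundedly many moves bring in vertices that compensate for any prescribed local change. The proofs are in Supplementary Note 4.

### E. Subgraphs of a prescribed size

Let $\mu_k=\mu(|S|=2k)$, and define $\mu_{\le k}$ and $\mu_{>k}$ accordingly. Let $k_{\max}$ be the size of a maximum matching.

**Theorem 6.** *For every graph, every $\lambda>0$ and every $k\ge0$,*
$$\mu_{\le k}\,\mu_{>k}\le n^2\sqrt{\mu_k\,\mu_{k+1}}.\tag{4}$$
*For every $k\le k_{\max}$, some $\lambda$ has $\mu_k\ge1/(30n^4)$. Given $G$, $k\le k_{\max}$ and $\epsilon$, the distribution proportional to $\operatorname{Haf}^2(S)$ on sets of size $2k$ can be sampled within total variation distance $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.*

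For $k\le(1-\gamma)k_{\max}$ with $\gamma>0$ fixed, post-selecting runs of Algorithm 2 suffices. For the remaining sizes we use the FPRAS of [10, 11]. The proof is in Supplementary Note 5.

## III. Discussion

The traps of the double-loop dynamics never prevent sampling if the fugacity is raised slowly. They can defeat a run at fixed fugacity, and they disappear above minimum degree $(1/2+\gamma)n$. Our polynomials are not optimized, and for unconditioned sampling the bound of [8] is smaller than that of Theorem 2. Several questions remain.

- What is the minimum-degree threshold for bipartite graphs? There, each perfect matching shares an edge with at least half of all perfect matchings [19], so the completely frozen state behind Theorem 4(b) cannot occur.
- What happens at minimum degree $n/2+o(n)$, and for sparser Erdős–Rényi graphs?
- Theorem 3 uses a constant fugacity and large degrees. Does the empty start always succeed at fugacities that a GBS device can realize?

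## References

1. H.-S. Zhong et al., Science **370**, 1460 (2020).
2. C. S. Hamilton et al., Phys. Rev. Lett. **119**, 170501 (2017).
3. K. Brádler et al., Phys. Rev. A **98**, 032310 (2018).
4. J. M. Arrazola and T. R. Bromley, Phys. Rev. Lett. **121**, 030503 (2018).
5. J. M. Arrazola, T. R. Bromley and P. Rebentrost, Phys. Rev. A **98**, 012322 (2018).
6. C. Oh, B. Fefferman, L. Jiang and N. Quesada, PRX Quantum **5**, 020341 (2024).
7. Y. Zhang et al., *Efficient classical sampling from Gaussian boson sampling distributions on unweighted graphs*, Nat. Commun. **16**, 9335 (2025); arXiv:2505.02445.
8. K. Anand et al., *Simulating Gaussian boson sampling on graphs in polynomial time*, arXiv:2511.16558.
9. M. Jerrum and A. Sinclair, *Approximating the permanent*, SIAM J. Comput. **18**, 1149 (1989).
10. OpenAI, *A fully polynomial randomized approximation scheme for perfect matchings in general graphs*, preprint (2026).
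11. C. Liu and B. Meng, *A simplified proof of the FPRAS for counting perfect matchings*, arXiv:2610.26803.
12. X. Chen, E. Vigoda and X. Yang, *Faster FPRAS for the permanent via restricted Poincaré inequalities and coupled flows*, arXiv:2608.26599.
13. M. Röckner and F.-Y. Wang, J. Funct. Anal. **185**, 564 (2001).
14. B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, *Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses*, arXiv:2411.09075.
15. V. Rödl, A. Ruciński and E. Szemerédi, Combin. Probab. Comput. **15**, 229 (2006).
16. G. Amanatidis and P. Kleer, in Proc. SODA (2019), p. 966.
17. P. Kleer, V. Patel and F. Stroh, *Switch-based Markov chains for sampling Hamiltonian cycles in dense graphs*, arXiv:2011.09726.
18. R. J. Kang and C. Legrand-Duchesne, *Dirac's theorem and the switch geometry of perfect matchings*, arXiv:2604.17911.
19. M. Bucić, P. Devlin, M. Hendon, D. Horne and B. Lund, *Perfect matchings and derangements on graphs*, J. Graph Theory **97** (2021).
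20. D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (AMS, 2017).
21. M. Jerrum, L. Valiant and V. Vazirani, Theoret. Comput. Sci. **43**, 169 (1986).

# Supplementary Information

Note 1 sets up canonical paths. Note 2 proves Theorems 1 and 2 and Proposition 1. Note 3 proves Theorem 3, Note 4 proves Theorems 4 and 5, and Note 5 proves Theorem 6.

## Supplementary Note 1: Canonical Paths for Pairs of Matchings

Let $H=G\,\square\,K_2$. It consists of two copies of $G$, the *layers*, and an edge joining the two copies of each vertex. If a matching $J$ of $H$ restricts to $X$ and $Y$ in the layers, put $w(J)=\lambda^{|X|+|Y|}/Z$. The uncovered vertices of $J$ are its *holes*, and $J$ is determined by its layers and holes. Perfect matchings of $H$ correspond exactly to pairs.

If $J$ has hole set $T$, then $V(X)\oplus V(Y)$ is the set $D(T)$ of vertices with exactly one copy in $T$. By (1) and Cauchy–Schwarz,
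$$\sum_{J:\ \text{holes }T,\ \text{first layer }X}w(J)\le\frac{\lambda^{|X|}}{\sqrt Z}\,\phi\bigl(V(X)\oplus D(T)\bigr),\tag{S1}$$
$$\sum_{J:\ \text{holes }T}w(J)\le\sum_S\phi(S)\,\phi\bigl(S\oplus D(T)\bigr)\le1.\tag{S2}$$

**Lemma S1.** *Any two perfect matchings $I,F$ of $H$ can be joined by at most $2n$ single-edge changes, through matchings with at most four holes, so that the following holds. For independent $I,F$ with law $w$, the expected number of passages between $J$ and $J+e$ is at most $8n\bar\lambda^2w(J+e)$.*

*Proof.* We follow [9]. Process the cycles of $I\oplus F$ in the order of their smallest vertices. Write the current cycle as $v_0v_1\cdots v_{2l-1}$, with $v_0$ smallest and $v_0v_1\in I$. Delete $v_0v_1$. For $j=1,\dots,l-1$, delete $v_{2j}v_{2j+1}$ and then add $v_{2j-1}v_{2j}$. Finally add $v_{2l-1}v_0$.

Consider a step other than the first or last of its cycle. Its smaller matching $J$ has holes $v_0,v_{2j-1},v_{2j},v_{2j+1}$, and $e$ is one of the two cycle edges at $v_{2j}$. The multiset
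$$\bar J=I+F-J-v_0v_1-v_{2j-1}v_{2j}-v_{2j}v_{2j+1}$$
is a matching with holes $v_1,v_{2j}$, and $w(I)w(F)\le\bar\lambda^2w(J+e)w(\bar J)$.

Given $(J,e)$, there are at most $8$ ways to label the holes and $n$ choices for $v_1$. These data and $\bar J$ determine $I+F$. They also determine $I$: it agrees with $J$ on later cycles, is complementary to $J$ on earlier cycles, and contains $v_0v_1$. Summing over $\bar J$ with (S2) gives the bound.

In a first or last step, $J+e$ and $\bar J=I+F-J-e$ are perfect. Together with one bit saying whether $e\in I$, they determine $(I,F)$. This gives the bound $2w(J+e)$. ∎

## Supplementary Note 2: Warm Starts and Annealing

### A. Proof of Theorem 1

Project the random path of Lemma S1 onto the first layer. Its endpoints are independent with law $\pi$. Let $\varrho(X,e)$ be its expected number of passages between $X$ and $X+e$. Then
$$\mathbb E_\pi|f-\mathbb E_\pi f|\le\sum_{X,e}\varrho(X,e)\,|f(X+e)-f(X)|.\tag{S3}$$

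Fix $e$. At most $2n^2$ hole sets $T$ of size two or four contain the first-layer copy of $e$. By Lemma S1 and (S1),
$$\varrho(X,e)\le8n\lambda\bar\lambda^2\,\frac{\lambda^{|X|}}{\sqrt Z}\,\psi(V(X)),\qquad\psi(S)=\sum_T\phi(S\oplus D(T)).$$
Since $\psi$ is a sum of at most $2n^2$ unit vectors, $\sum_S\psi(S)^2\le4n^4$. Both identities in (1) now give
$$\sum_X\frac{\varrho(X,e)^2}{\pi(X)}\le64n^2\lambda^2\bar\lambda^4\sum_{S:\phi(S)>0}\frac{\psi(S)^2}{\phi(S)}\sum_{X:V(X)=S}\frac{\lambda^{|X|}}{\sqrt Z}\le256\,n^6\lambda^2\bar\lambda^4 .$$
Sum over $e$, apply Cauchy–Schwarz to (S3), and use (2) with $1+\lambda^2\le2\bar\lambda^2$. This proves (3).

Let $f_t$ be the density of $\nu P^t$ with respect to $\pi$, so $0\le f_t\le B$. Put $d_t=\|\nu P^t-\pi\|_{\rm TV}$ and $V_t=\operatorname{Var}_\pi f_t$. Then $V_t=\mathbb E_\pi[f_t(f_t-1)]\le Bd_t$. Since $P$ is positive semidefinite,
$$V_t-V_{t+1}\ge\mathcal E(f_t)\ge\frac{4d_t^2}{K}\ge\frac{4V_t^2}{B^2K}.\tag{S4}$$
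Thus $1/V_t$ increases by at least $4/(B^2K)$ per step, and $V_t\le B^2K/(4t)$.

Now sum the bound $V_j-V_{j+1}\ge4d_j^2/K$ over $\lceil t/2\rceil\le j\le t$. As $d_j$ is nonincreasing,
$$\frac{2t\,d_t^2}{K}\le V_{\lceil t/2\rceil}\le\frac{B^2K}{2t}.$$
Hence $d_t\le BK/(2t)$. ∎

The same proof applies to the weighted dynamics of [7] with edge weights $w_e\in[1,W]$. Replace $\lambda^{|X|}$ by $\prod_{e\in X}\lambda w_e$ and $K$ by $W^6K$.

### B. Proof of Theorem 2

Let $\pi_i$ be the stationary law at $\lambda_i$, and let $\pi_{-1}$ be the point mass at $\varnothing$. We have $Z(\lambda_0)\le(1+\lambda_0)^{2m}\le3$ and $Z(\lambda_i)/Z(\lambda_{i-1})\le(1+1/n)^n\le3$. So $\pi_{i-1}$ is $3$-warm for $\pi_i$. Also $r=O(n\log(2m\bar\lambda))$.

Markov kernels contract total variation. The final error is therefore at most the sum over $i$ of the errors of stage $i$ when started from $\pi_{i-1}$. With an exact inner loop, Theorem 1 bounds this sum by $\epsilon/2$.

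For the inner loop we use the following result of [9]. If a graph has at most $R$ times as many near-perfect as perfect matchings, a perfect matching can be sampled within distance $\eta$ of uniform in time $\mathrm{poly}(n,R,\log(1/\eta))$.

Let $R(S)$ be this ratio for $G[S]$. At fugacity $\lambda_i$, Cauchy–Schwarz gives
$$\mathbb E_\mu R(S)=\lambda_i\sum_{\{u,v\}}\ \sum_{S\ni u,v}\phi(S)\,\phi(S\setminus\{u,v\})\le\lambda n^2 .$$
An exact stage started from $\pi_{i-1}$ stays $3$-warm. By Markov's inequality, it meets a set with $R(S)>R$ during its $t$ steps with probability at most $3t\lambda n^2/R$.

Couple the exact and approximate inner loops. The additional error over all stages is at most $(r+1)t(3\lambda n^2/R+\eta)$. This is at most $\epsilon/2$ for polynomially large $R$ and $1/\eta$. ∎

### C. Proof of Proposition 1

Take $L\ge3$ cliques of even size $d\ge4$. Mark two vertices $a_i,b_i$ in the $i$th clique and add the *links* $b_ia_{i+1}$ cyclically. Let $\mathcal T$ be the set of matchings containing every link. Put $p=\pi(\mathcal T)$, and let $q$ be the probability that both members of a random pair lie in $\mathcal T$. The members are independent and identically distributed given their vertex set, so $p^2\le q$.

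If $X\in\mathcal T$, then $V(X)$ meets each clique in an even number of vertices. By parity, every perfect matching of $G[V(X)]$ contains all links or none. The stationary flow out of $\mathcal T$ is therefore at most $q$.

Let $Z_j$ be the partition function of the clique on $j$ vertices. In $Z_d$, the weight of the sets missing $2j$ vertices, divided by that of the full set, is
$$\frac{\lambda^{-2j}}{(2j)!}\prod_{i=0}^{j-1}\frac{d-2i}{d-2i-1}\le\frac{(2/\lambda^2)^j}{(2j)!}.$$
Hence $Z_d\le C\lambda^d((d-1)!!)^2$ for all even $d$, where $C=\cosh(\sqrt2/\lambda)$. Moreover,
$$q=\frac{(\lambda^2Z_{d-2})^L}{Z},\qquad p\ge\frac{\bigl(\lambda^d(d-3)!!\,(d-1)!!\bigr)^L}{Z},\qquad Z\le\bigl((1+\lambda)^2Z_d\bigr)^L.$$
The middle bound counts pairs covering all vertices in which $X$ has every link and $Y$ has none. For the last bound, split the vector $\sqrt Z\phi$ according to the set $A$ of links used by a matching. The part belonging to $A$ has norm at most $\lambda^{|A|}Z_d^{L/2}$, so the triangle inequality applies.

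Put $\eta=(C/(d-1))^L$. We obtain $q\le\eta p$, hence $p\le\eta$. We also obtain $p\ge(C(1+\lambda)^2(d-1))^{-L}$. Fix $d$ so large that $\eta\le1/4$ and this lower bound is at least $\eta^{1+\xi/2}$.

Take $\nu=(1-p)\pi+\pi\mathbf 1_{\mathcal T}$, which is $2$-warm, and $t=\lfloor1/(2\eta)\rfloor$. Under $P$, the second summand stays dominated by $\pi$, so it loses mass at most $q$ from $\mathcal T$ per step. Therefore, for large $L$,
$$\nu P^t(\mathcal T)-p\ge p-p^2-tq\ge\frac p4\ge\frac14(4t)^{-1-\xi/2}\ge t^{-1-\xi}.\qquad∎$$

## Supplementary Note 3: Trapping from the Empty Matching

We prove Theorem 3. Implicit constants may depend on $\theta=\lambda^2$.

### A. The graph

Let $L$ be large, and put $N=L^{10}$, $d=4L^6$ and $s=L^2$. A *cell* consists of a clique on $N$ vertices, $d$ of which are called *ports*, and an independent set of $s$ *terminals*, each joined to all the ports.

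Take cells $\Gamma_i,\Gamma_i'$ and *centers* $u_i$ for $i\in\mathbb Z_L$. Join $u_i$ to the ports of $\Gamma_i$ and $\Gamma'_i$, and to the terminals of $\Gamma_{i+1}$. Then $n=\Theta(L^{11})$.

Center–terminal edges are *links*. Edges from a port to a terminal or a center are *slow*. A center $u_i$ is matched *backward* if its partner lies in $\Gamma_i$.

Let $\mathcal T$ be the set of matchings in which every center is covered by a link and every clique has at most $d/2$ uncovered vertices. Let $\mathcal A=\{V(X):X\in\mathcal T\}$.

**Lemma S2.** *For $S\in\mathcal A$, a uniform perfect matching of $G[S]$ matches all centers backward with probability at least $1-2^{-L}$. Moreover, $\mu(\mathcal A)\le4\cdot2^{-L}$.*

*Proof.* Each $|S\cap\Gamma_i'|$ is even and each $|S\cap\Gamma_i|$ is odd. So no center is matched into $\Gamma'_i$, and exactly one of $u_{i-1},u_i$ is matched into $\Gamma_i$. Hence either all centers use links or all go backward.

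Suppose $S\cap\Gamma_i$ has $j$ terminals and $q$ clique vertices, including $p\ge d/2$ ports. Write $(p)_j$ for the falling factorial. The cell contributes a factor $j\,(p)_{j-1}(q-j)!!$ to the number of link matchings and $(p)_{j+1}(q-j-2)!!$ to the number of backward matchings. The ratio is
$$\frac{j(q-j)}{(p-j+1)(p-j)}\le\frac{sN}{(d/2-s)^2}\le\frac12 .$$
This proves the first claim.

It follows that $\mu(\mathcal A)$ is at most four times the probability that both members of a random pair match all centers backward. Such pairs use no links. Interchanging $\Gamma_i$ and $\Gamma_i'$ for any set of indices produces $2^L$ disjoint events of this same probability, which is therefore at most $2^{-L}$. ∎

### B. Entering the trap

Perform the steps at the rings of a Poisson clock of rate $m(1+\theta)$. Each available edge is then added at rate $\theta$, and each present edge $e$ is deleted at rate $\Pr[e\in Y]$. Let $\tau$ be the first time at which a slow edge is added or all centers are covered.

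Before $\tau$, no perfect matching of $G[V(X)]$ sends a center into a cell $\Gamma_i'$, by parity. Also $|V(X)\cap\Gamma_i|$ is odd exactly when $u_{i-1}$ is covered. So if $u_{i-1}$ does not go backward, neither does $u_i$. Some center is uncovered, and hence none goes backward. Every inner sample therefore contains exactly the links of $X$, and it is uniform within each clique.

Until $\tau$, the dynamics thus agrees with a *product process* having the following independent components:

- each center becomes covered by a link at rate $\theta s$ and uncovered at rate $1$;
- each clique runs its own double-loop dynamics.

In the product process, let $k_t$ be the number of uncovered vertices of a given clique. It decreases by two at rate $\theta\binom{k_t}2$. When $q>0$ vertices are covered, it increases by two at rate $q/(2(q-1))\le1$. Its mean therefore satisfies $\bar k_t'\le2-\theta\bar k_t(\bar k_t-1)$, which gives $\bar k_t=O(\min\{N,1/t\})$ for $t\le1$.

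By symmetry, a given port is uncovered with probability $\bar k_t/N$. The probability that $\tau\le1$ and $\tau$ is caused by a slow edge is thus at most
$$2L\,\theta(s+1)\frac dN\int_0^1\bar k_t\,dt=O\!\left(\frac{\log L}{L}\right).$$

Each of the following events in the product process has probability $1-O(1/L)$:

- all centers are covered at time $1$;
- the center $u_0$ is uncovered throughout $[0,L^{-3}]$;
- every clique has at most $L^5$ uncovered vertices at time $L^{-3}$;
- every clique sees at most $L^2$ deletions during $[0,1]$.

The first two follow from the rates of the centers, and the last two from Markov's inequality and a union bound. So with probability $1-o(1)$ we have $\tau\in[L^{-3},1]$, and the state at time $\tau$ lies in $\mathcal T$, with at most $L^5+2L^2\le d/4$ uncovered vertices per clique. With probability $1-o(1)$, at most $n^3$ steps have been taken by time $1$.

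### C. Remaining in the trap

While the chain is in $\mathcal T$, each step deletes a link with probability at most $2^{-L}$, by Lemma S2.

Let $k$ be the number of uncovered vertices of a given clique. It increases, by at most two, at total rate at most $N$. If $k\ge d/4$, it decreases by two at rate $\theta\binom k2\ge4N$. So $2^k$ is a supermartingale in this range. Each excursion above $d/4$ starts at $k\le d/4+2$, and hence exceeds $d/2$ with probability at most $2^{2-d/4}$.

The chain therefore leaves $\mathcal T$ within $2^{L/2}$ steps after $\tau$ with probability at most
$$2^{L/2}\bigl(2^{-L}+2L\,2^{2-d/4}\bigr)=o(1).$$
Thus $V(X_t)\in\mathcal A$ with probability $1-o(1)$ for $n^3\le t\le2^{L/2}$, whereas $\mu(\mathcal A)=o(1)$. This proves Theorem 3. ∎

## Supplementary Note 4: Mixing Time for Dense Graphs

### A. A sufficient condition

**Definition S1.** A class of graphs is *absorbing* if for every $b$ there is $\ell$ with the following property. Let $G$ be in the class with $n\ge\ell$, let $X,Y$ be matchings, and let $T\supseteq V(X)\oplus V(Y)$ have at most $b$ vertices. Then there are matchings $(X_0,Y_0)=(X,Y),\dots,(X_r,Y_r)$, with $r\le\ell$, such that:

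- **(A1)** $|X_i\oplus X_{i+1}|\le1$ and $V(X_i)\oplus V(Y_i)=V(X)\oplus V(Y)$. The sets $X_i\oplus X$ and $Y_i\oplus Y$ have at most $\ell$ edges, none of which meets $T$.
- **(A2)** For each even $T'\subseteq T$, the set $V(X_r)\oplus T'$ has a perfect matching differing from $Y$ in at most $\ell$ edges.

Below, *bounded* means bounded in terms of the class and $b$, and $n$ is sufficiently large. Matchings are *close* if they differ in a bounded number of edges.

**Lemma S3.** *On an absorbing class, $t_{\rm mix}(\epsilon)\le(n\Lambda)^{O(1)}\ln(2/\epsilon)$.*

*Proof.* We first show that two close pairs $(X,Y)$ and $(X',Y')$ are joined by a bounded sequence of pairs, all close to them, whose first coordinate changes by at most one edge at a time.

Let $T$ consist of the ends of the edges in $X\oplus X'$ and $Y\oplus Y'$. Follow (A1) from $(X,Y)$ to $(X_r,Y_r)$. These changes avoid $T$, so they can also be applied to $(X',Y')$, ending at a pair $(X'_r,Y'_r)$. Pass from $X_r$ to $X_r'$ by deleting the edges of $X\setminus X'$ and then adding those of $X'\setminus X$. Condition (A2) supplies a second coordinate at each stage. This gives the sequence.

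Next, assign to each matching $J$ of $H$ with at most four holes a pair $\Phi(J)$ close to its layers. Such a pair exists by (A2) with $T'=\varnothing$. For perfect $J$, take the layers themselves. Given $f$, let $g(J)$ be its value at the first coordinate of $\Phi(J)$. Lemma S1 and Cauchy–Schwarz give
$$2\operatorname{Var}_\pi f\le16n^2\bar\lambda^2\sum_{J,e}w(J+e)\bigl(g(J+e)-g(J)\bigr)^2,$$
where $J$ has at most four holes.

The pairs $\Phi(J)$ and $\Phi(J+e)$ are close. Each squared difference is thus at most a constant times a bounded sum of terms $(f(X+e')-f(X))^2$, each attached to a pair $(X,Y)$ close to the layers of $J$. For such a pair, $w(J+e)\le\Lambda^{O(1)}\lambda^{|X|+|Y|}/Z$. Each pair arises from only $n^{O(1)}$ choices of $(J,e)$.

Summing over $Y$ and using (2) yields $\operatorname{Var}_\pi f\le(n\Lambda)^{O(1)}\mathcal E(f)$. For the finitely many small graphs, this holds because $P$ is irreducible and its positive entries and stationary probabilities are at least $(n\Lambda)^{-O(1)}$.

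Finally, a reversible positive semidefinite chain satisfies $t_{\rm mix}(\epsilon)\le\lceil\mathrm{gap}^{-1}\ln(1/(\epsilon\pi_{\min}))\rceil$ [20]. Here $\ln(1/\pi_{\min})=O(n\ln(n\Lambda))$. ∎

**Lemma S4.** *It suffices to verify Definition S1 when $I=V\setminus(V(X)\cup T)$ is an independent set.*

*Proof.* Let $M$ be a maximal matching of $G[I]$, and apply the special case to $X+M$ and $Y+M$. Let $M_1\subseteq M$ consist of the edges that lie in every matching produced by (A1) and (A2). Then $M\setminus M_1$ is bounded. Remove $M_1$ from all these matchings, and begin the sequence by adding the edges of $M\setminus M_1$ to both $X$ and $Y$, one at a time. ∎

We assume from now on that $I$ is independent. Every vertex outside $V(Y)\cup I$ lies in $T$.

### B. Erdős–Rényi graphs

*Proof of Theorem 5.* Put $\rho=\lceil3\ln n/p\rceil$. The probability that some two disjoint $\rho$-sets have no edge between them is at most $n^{2\rho}\exp(-p\rho^2)=o(1)$. With probability $1-o(1)$, the minimum degree is at least $np/2\ge7\rho$. We show that the graphs with these two properties, for some $\rho\ge\ln n$, form an absorbing class with $r=0$.

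We have $|I|<2\rho$. Delete from $Y$ the edges meeting $T$. The remaining matching lies inside $V(X)\oplus T'$ and misses a bounded even number of its vertices.

Take two missing vertices $x,y$. Each has at least $4\rho$ covered neighbors. We can therefore choose $\rho$ neighbors of $x$ and $\rho$ neighbors of $y$ lying in $2\rho$ distinct matching edges. Some edge joins their two sets of partners, and it completes an augmenting path of length five from $x$ to $y$. Repeating this proves (A2), and Lemma S3 applies. ∎

### C. Releasable edges

Now let the minimum degree be $\delta\ge(1/2+\gamma)n$, and put $S=V(Y)$. Since $|I|\le n-\delta$, every vertex has at least $2\gamma n-b\ge\gamma n$ neighbors in $S$.

Call $c\in V(X)$ *releasable off* a vertex set $F$ if the edge $cX(c)$ lies on a $Y$-alternating cycle that avoids $F$ and has length at most $\ell_0$. Here $\ell_0$ is a constant depending only on $\gamma$, and an edge of $X\cap Y$ counts as a cycle of length two.

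**Lemma S5.** *There is a nonempty set $C\subseteq S$ such that:*

*(i) for every bounded $F$, all but at most $\gamma n/4$ vertices of $C$ are releasable off $F$;*

*(ii) either $|S\setminus C|\le\gamma n/2$, or $|C|\le n/2$ and every vertex of $C$ has at most $|C|+\gamma n/4$ neighbors in $S$.*

*Proof.* Form a digraph on $S$ with an arc $a\to z$ whenever $aY(z)\in E$. All out-degrees are at least $\gamma n$. Call a nonempty set *$\kappa$-closed* if each of its vertices has at most $\kappa$ out-neighbors outside it. Put $\beta=(\gamma/20)^2$ and $\tau=\gamma\beta^2/32$.

In Steps 1–4 we show that every $\kappa$-closed set $A$ with $\kappa\le\gamma n/10$ contains a $(\kappa+\beta n)$-closed set satisfying (i).

**Step 1: a minimal closed set.** Choose $C\subseteq A$ inclusion-minimal subject to being $(\kappa+\beta(n-|C|))$-closed. Every vertex of $C$ has at least $\gamma n/2$ out-neighbors in $C$. By minimality, for every nonempty $B\subsetneq C$,
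$$\text{some vertex of }B\text{ has more than }\beta|C\setminus B|\text{ out-neighbors in }C\setminus B.\tag{S5}$$

**Step 2: most in-degrees are large.** Let $W$ be the set of vertices of $C$ with fewer than $\tau n$ in-neighbors in $C$. We claim that $|W|\le\gamma n/8$, and may assume $W\neq\varnothing$.

Let $W'$ be the set of vertices of $C$ with more than $\beta|W|/2$ out-neighbors in $W$. Counting arcs into $W$ gives $|W'|\le2\tau n/\beta$. Counting arcs inside $C$ gives $|C\setminus W|\ge(\gamma/2-\tau)n>|W'|$. So (S5) applies to $B=C\setminus(W\cup W')$ and yields
$$\beta|W|<\beta|W|/2+2\tau n/\beta .$$
Thus $|W|<4\tau n/\beta^2=\gamma n/8$.

**Step 3: short paths.** Call a directed path or cycle *proper* if its vertices lie in distinct edges of $Y$. Let $F'$ be a bounded set closed under taking $Y$-partners, and let $a\in C\setminus F'$. Let $B_j$ be the set of vertices of $C$ reachable from $a$ by a proper path of length at most $j$ that avoids $F'$.

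If $B_j\ne C$, take the vertex given by (S5) and its path. Each of its out-neighbors extends this path, unless it lies in $F'$ or in an edge of $Y$ already met. Hence
$$|C\setminus B_{j+1}|\le(1-\beta)|C\setminus B_j|+|F'|+2j+2 .$$
For $j_0=\lceil\beta^{-1}\ln(2/\tau)\rceil$ and large $n$, this gives $|C\setminus B_{j_0}|<\tau n$. So $B_{j_0}$ contains an in-neighbor of every vertex of $C\setminus W$.

**Step 4: closing a cycle.** Enlarge $F$ so that it contains $T$ and is closed under $Y$-partners. Let $F^*$ consist of $F$ and its $X$-partners. From each $c_0\in C$, follow the arcs
$$c_i\to c_{i+1}=Y(X(c_i))$$
until the walk returns to $C$ or meets $F^*$. If $c_i\notin F^*$, the next vertex is defined and lies outside $F$.

The map $Y\circ X$ is injective. Hence these walks, with their return vertices removed, are pairwise disjoint and have no repeated vertices. At most $|F^*|$ of them meet $F^*$, and at most $\gamma n/16$ have more than $16/\gamma$ vertices. After also excluding $c_0\in W$, we have discarded at most $\gamma n/4$ starting vertices.

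For any other $c_0$, let $c_k\in C$ be the return vertex. All the $c_i$ lie in one color class of a component of the bipartite graph $X\cup Y$. Distinct $c_i$ therefore lie in distinct edges of $Y$.

If $c_k=c_0$, the walk is a proper cycle. Otherwise apply Step 3 with $a=c_k$, letting $F'$ consist of $F$ and the $Y$-edges at $c_0,\dots,c_{k-1}$. This closes the walk to a proper cycle of length at most $16/\gamma+j_0+1$.

Replace each arc $z\to z'$ of this cycle by the path $z,Y(z'),z'$. The result is a $Y$-alternating cycle through $c_0X(c_0)$ that avoids $F$. This proves (i).

**Step 5: property (ii).** Apply Steps 1–4 with $A=S$ and $\kappa=0$ to obtain a $\beta n$-closed set $C_1$. If $|C_1|\le n/2$ or $|S\setminus C_1|\le\gamma n/2$, take $C=C_1$.

Otherwise, $U=S\setminus Y(C_1)$ satisfies $\gamma n/2<|U|<n/2$. Each vertex of $C_1$ has at most $\beta n$ neighbors of $G$ in $U$. So all but at most $\sqrt\beta\,n$ vertices of $U$ have at most $\sqrt\beta\,n$ neighbors in $C_1$. Let $A$ be the set of these vertices.

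An out-neighbor outside $U$ corresponds to a neighbor in $C_1$. Hence $A$ is $2\sqrt\beta\,n$-closed, where $2\sqrt\beta=\gamma/10$. Steps 1–4 now give a $\gamma n/4$-closed set $C\subseteq A$ satisfying (i), and $|C|<n/2$. ∎

### D. Proof of Theorem 4(a)

By Lemma S3, it suffices to verify Definition S1. Let $T^+$ consist of $T$ and its $Y$-partners. Call a vertex *rich* if it has at most $\gamma n/2$ neighbors in $I$. All vertices of $I$ are rich. For each $x\in T^+$ that is not rich, choose a distinct neighbor $u_x\in I$. If there is such an $x$, then $|I|>\gamma n/2$.

**Augmenting paths.** For each $u=u_x$ in turn, we find an $X$-augmenting path from $u$ to a new vertex of $I$. Its $X$-edges will lie on vertex-disjoint $Y$-alternating cycles of bounded length. Let $F$ contain $T^+$, all the $u_x$, and all paths and cycles chosen so far. Take $C$ from Lemma S5.

Suppose first that $|S\setminus C|\le\gamma n/2$. Choose any $v\in I\setminus F$. Both $u$ and $v$ have at least $\delta-b$ neighbors in $V(X)$. So at least $2\gamma n-2b$ vertices $c$ satisfy $uc\in E$ and $vX(c)\in E$. One of them lies in $C$ and is releasable off $F$. Use the path $u,c,X(c),v$.

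In the other case of (ii), every vertex of $C$ has at least $\delta-|C|-\gamma n/4-b\ge\gamma n/2$ neighbors in $I$. The same estimate gives $|C|+|I|\ge n/2$. Every vertex therefore has at least $\gamma n$ neighbors in $C\cup I$, and at least $\gamma n-b$ in $X(C\cap V(X))\cup I$.

Since $u$ has no neighbor in $I$, it has a neighbor $c\in C$ that is releasable off $F$. Add the corresponding cycle to $F$. By (i), one of the following holds.

- $X(c)$ has a neighbor $v\in I\setminus F$. Use the path $u,c,X(c),v$.
- $X(c)$ has a neighbor $X(c')$, where $c'\in C$ is releasable off $F$. Choose a neighbor $v\in I\setminus F$ of $c'$, and use the path $u,c,X(c),X(c'),c',v$.

**Condition (A1).** Switch $Y$ along all the chosen cycles of length greater than two. The resulting matching contains every $X$-edge of the chosen paths, so these paths are augmenting for both matchings. Perform the augmentations in both, one edge at a time and deletions first. No changed edge meets $T$. At the end $V(X_r)=V(X)\cup U$, where $U\subseteq I$ is bounded and contains every $u_x$.

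**Condition (A2).** Delete from the original $Y$ the edges meeting $T$. The remaining matching lies inside $V(X_r)\oplus T'$ and misses an even set $R$ with $U\subseteq R\subseteq U\cup T^+$. Match each non-rich $x\in R$ to $u_x$.

The vertices still missing are rich. Each has at least $(1+\gamma)n/2-O(1)>n/2$ neighbors covered by the current matching. Any two of them are therefore joined by an augmenting path of length three. Boundedly many such augmentations prove (A2). ∎

### E. Proof of Theorem 4(b)

Let $n=8L$. We start from the hard instance of [7]. It consists of $L$ four-cycles $a_ib_ic_id_i$, the chords $a_ic_i$, and cyclically the edges $b_id_{i+1}$. The chords and connecting edges form a perfect matching $M_0$. By parity, the only other perfect matchings are the $2^L$ that use sides of the four-cycles alone.

Add an independent set of $4L$ vertices, each joined to all the original vertices. The minimum degree is now $n/2$. No edge can be added to $M_0$, and each step deletes one with probability at most $2^{-L}$. After $2^{L-2}$ steps from $M_0$, the chain is still there with probability at least $3/4$. On the other hand, $\pi(M_0)\le2^{-L}$, because $2^L$ other matchings have the same weight. ∎

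## Supplementary Note 5: Post-Selection on the Subgraph Size

We prove Theorem 6.

### A. The inequality (4)

Take pairs $(X,Y)$ and $(X',Y')$ with vertex sets $S$ and $S'$, where $|S|\le2k<|S'|$. The total weight of these quadruples is $\mu_{\le k}\mu_{>k}$.

The path components of $X\oplus X'$ pair up the vertices of $S\oplus S'$, and so do those of $Y\oplus Y'$. The two pairings together form cycles. Order the paths by going around these cycles one after another. Use a rule that depends only on the multisets $X+X'$ and $Y+Y'$.

In this order, exchange each path between its primed and unprimed matchings. The two multisets, and hence the weight of the quadruple, are preserved. After each exchange,
$$V(X)\oplus V(Y)=V(X')\oplus V(Y')=:D .$$
The set $D$ is empty when a cycle has just been completed. Otherwise it consists of the starting vertex and the current vertex of the cycle being traversed.

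The quantity $|X|+|Y|$ moves from $|S|$ to $|S'|$ in steps of size at most one. Stop when it first equals $2k+1$. Then $|D|=2$, and $\{V(X),V(Y)\}=\{R,R\cup D\}$ for some $R$ of size $2k$ disjoint from $D$.

The stopped quadruple determines the order of the paths, and $D$ identifies the stopping time. So the map to the stopped quadruple is injective. By (1),
$$\mu_{\le k}\mu_{>k}\le\sum_{|D|=2}\Bigl(2\sum_{\substack{|R|=2k\\R\cap D=\varnothing}}\phi(R)\phi(R\cup D)\Bigr)\Bigl(\sum_{R'}\phi(R')\phi(R'\oplus D)\Bigr).$$
By Cauchy–Schwarz, the first bracket is at most $2\sqrt{\mu_k\mu_{k+1}}$ and the second is at most $1$. This proves (4).

### B. Choosing the fugacity

Fix $k<k_{\max}$ and consider the odds $\mu_{>k}/\mu_{\le k}$. For $\lambda\le1/(8m)$ they are below $1/3$, since $Z\le(1+\lambda)^{2m}<4/3$. For $\lambda\ge2n^n$ they exceed $3$, since there are at most $n^{2n}$ pairs. Multiplying $\lambda$ by $1+1/n$ multiplies the odds by less than $3$.

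Thus, in a fixed grid of $O(n^2\log n)$ consecutive powers of $1+1/n$, some $\lambda$ has odds in $[1/3,3]$. At this value $\mu_{\le k}\mu_{>k}\ge3/16$, so (4) gives
$$\min\{\mu_k,\mu_{k+1}\}\ge\mu_k\mu_{k+1}\ge\frac1{30n^4}.$$
This covers every target from $0$ to $k_{\max}$.

### C. The sampler

At each grid value, draw $\lceil30n^4\ln(2/\epsilon)\rceil$ samples from $\mu$, and output the first sample of size $2k$. With exact samples, this succeeds with probability at least $1-\epsilon/2$. Conditional on success, the output has the required law, because $\mu$ conditioned on $|S|=2k$ does not depend on $\lambda$. It remains to sample $\mu$ at each grid value with error $\epsilon/\mathrm{poly}(n)$.

Suppose first that $k\le(1-\gamma)k_{\max}$. A matching with $j\le k$ edges has at least $\gamma k_{\max}$ disjoint augmenting paths, and hence one of length $O(1/\gamma)$. So for $|S|=2j$,
$$\operatorname{Haf}(S)\le n^{O(1/\gamma)}\sum_{\{u,v\}\subseteq V\setminus S}\operatorname{Haf}(S\cup\{u,v\}).$$
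Squaring and summing gives $\mu_j\le n^{O(1/\gamma)}\lambda^{-2}\mu_{j+1}$ for all $j\le k$. The grid can therefore stop at $\lambda=n^{O(1/\gamma)}$, and Theorem 2 supplies the samples.

For general $k$ we use the theorem of [10, 11]: the number of perfect matchings of a simple graph can be approximated within relative error $\varepsilon$, with failure probability $\eta$, in time polynomial in its size, $1/\varepsilon$ and $\log(1/\eta)$. By self-reducibility [21], this gives a polynomial-time almost uniform sampler.

Sampling $\mu$ reduces to sampling a perfect matching of $H$ with weight $\lambda$ on layer edges and weight $1$ elsewhere. After clearing denominators, the weights are integers of polynomial bit length.

We remove the weights by a standard gadget. Replace an edge $uv$ of weight $W$ by an acyclic digraph with $O(\log(2W))$ vertices and exactly $W$ paths from $u$ to $v$. Split each internal vertex into an adjacent in-copy and out-copy, and forget the directions. The internal vertices can then be matched in one way using neither $u$ nor $v$, in $W$ ways using both, and in no way using exactly one. The resulting unweighted graph has polynomial size, and its uniform perfect matching gives the required sample. ∎
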